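# The Sample Complexity of Simple Hypothesis Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that reads its samples one at a time and keeps one of $w$ memory states may need more data than a learner that stores them. This paper determines how much more, for the task of deciding between two known distributions $P$ and $Q$ with error $\delta$. Let $H$ be their squared Hellinger distance, and let $H_\tau$ be the part of $H$ due to outcomes whose log-likelihood ratio has magnitude at least $\tau$. For every pair at total variation distance at most $1/2$, we show that the sample complexity of time-varying $w$-state tests is, up to universal constants,

$$
\inf_{0<\tau\le1}\ \frac{\ln(1/\delta)}{H_\tau}\left(1+\frac{\ln(1/\delta)}{w\tau}\right),
$$

provided that $w\gtrsim\ln(1/\delta)+\ln^2(2/H)$. This condition asks for only doubly logarithmically many bits. The lower bound comes from a storage function on the distributions of the memory state. The upper bound comes from a counter that is rounded onto a moving multiscale mesh. For the coin problem with bias $n^{-a}$, $1/3<a<1/2$, it follows that the optimal width is $\Theta(n^{3a-1})$. At the threshold $a=1/3$, width $O(\log^2n)$ suffices.

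## 1 Introduction

Limited memory changes even the most basic question of statistical inference: how many samples are needed to tell two known distributions apart? Without a constraint, the answer is of order $\ln(1/\delta)/H$, and it is attained by adding log-likelihood ratios. A small memory cannot hold this sum accurately. A single observation may move the sum by much less than the distance between neighboring memory states, so that rounding erases most of its contribution. The resulting loss depends on how the evidence is divided between frequent weak observations and rare strong ones, which $H$ does not record.

Earlier work treats this question from several sides. Hellman and Cover (1970) found the optimal limiting error of time-invariant machines. For time-varying machines, Cover (1969) and Koplowitz (1975) showed that a constant number of states can give vanishing error. Cover, Freedman, and Hellman (1976) studied the finite-sample problem and described the structure of optimal rules. Tay, Tsitsiklis, and Win (2008) studied error decay in the equivalent model of tandem networks. Berg, Ordentlich, and Shayevitz (2024) survey the area.

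Quantitative tradeoffs are best understood for the *coin problem*, in which $P$ and $Q$ are coins with biases $\pm\beta$ (Brody and Verbin, 2010; Steinberger, 2013; Braverman, Garg, and Woodruff, 2020). The closest result is that of Braverman, Garg, and Zamir (2021). For $n$ flips and $\beta=n^{-a}$, they prove that $O(\log n)$ states suffice if $a<1/3$ and that $n^{\Omega(1)}$ states are necessary if $a>1/3$. For arbitrary pairs, instance-wise formulas are known under privacy constraints (Canonne et al., 2019) and, up to logarithmic factors, under communication constraints (Pensia, Jog, and Loh, 2024). To our knowledge, no such formula was known for memory. Table 1 compares these results.

**Table 1: Scope of related results.**

| Approach | Memory constraint | General pairs | Finite samples | Sample complexity up to constants |
|---|:-:|:-:|:-:|:-:|
| Asymptotic finite-memory testing and tandems | ✓ | ✓ | ✗ | ✗ |
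| Cover, Freedman, and Hellman (1976) | ✓ | ✓ | ✓ | ✗ |
| Braverman, Garg, and Zamir (2021) | ✓ | ✗ | ✓ | ✗ |
| Canonne et al. (2019) | ✗ | ✓ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

We regard a test as a control system. Its state is the pair of distributions of the memory under $P$ and under $Q$, and its input is the update rule, which acts on both. For the lower bound, we construct a storage function $\Phi$ in the sense of Willems (1972). With $k=\ln(1/\delta)$, it satisfies

$$
\Phi_t-\Phi_{t-1}\ \lesssim\ w\sup_{\tau\le k/w}\tau H_\tau
$$

for every update rule, and it must grow by order $k^2$ before the error can reach $\delta$. We then design a test that matches this rate. The paper makes three contributions.

- **A lower bound for every pair.** Section 3 proves the inequality above for all $w\ge k$. The threshold $\tau$ appears as the length of a range of error weightings over which one decision rule improves on all rules of the previous step.
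- **A matching test.** Section 4 constructs a counter that has fine resolution only inside a small moving window. The window moves at many scales, and the losses from all scales together cost only a constant factor.
- **Explicit tradeoffs.** Section 5 evaluates the formula. For the coin problem with $1/3<a<1/2$, it gives the number of memory bits up to an additive constant. It also shows that sample complexity can have a long plateau as a function of memory.

## 2 Finite-Memory Tests

Section 2.1 defines the model, Section 2.2 states the main result, and Section 2.3 describes the obstacles to proving it.

### 2.1 Memory Dynamics and the Truncated Hellinger Distance

Let $P\ne Q$ be distributions on a measurable space $\mathcal X$, with densities $p,q$ and log-likelihood ratio $\ell=\ln(p/q)\in[-\infty,\infty]$. We write $\lesssim$ and $\asymp$ for comparisons up to universal constants. Throughout, $0<\delta\le1/4$ and $k:=\ln(1/\delta)$.

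**Assumption 1.** $\mathrm{TV}(P,Q)\le1/2$.

This assumption excludes pairs for which a single sample is nearly decisive.

**Definition 1 (Finite-memory test).** A $w$-state test of length $n$ consists of an initial state $M_0\in[w]$, measurable maps $f_t:[w]\times\mathcal X\to[w]$, and a set $S\subseteq[w]$. Given i.i.d. samples $X_1,\dots,X_n$, it computes $M_t=f_t(M_{t-1},X_t)$ and declares $P$ if $M_n\in S$. Let $P_t$ and $Q_t$ be the laws of $M_t$ under the two hypotheses. The error of the test is $P_n(S^c)+Q_n(S)$. The least length of a $w$-state test with error at most $\delta$ is denoted by $n^\star(w,\delta)$.

The maps may depend on $t$, so a test is a read-once branching program of width $w$. Randomization does not help. If the test depends on a seed independent of the data, its error is an average over seeds, and some fixed seed does at least as well. We may therefore use random seeds without charging them to memory.

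**Definition 2 (Truncated Hellinger distance).** For $\tau>0$, let

$$
H_\tau:=\int_{\{|\ell|\ge\tau\}}(\sqrt p-\sqrt q)^2,\qquad H:=\int(\sqrt p-\sqrt q)^2 .
$$

Assumption 1 gives $H\le2\,\mathrm{TV}(P,Q)\le1$. On $\{|\ell|<\tau\}$ we have $(\sqrt p-\sqrt q)^2\le(p+q)\tau^2/4$, and hence

$$
H_{\sqrt H}\ge H/2. \tag{1}
$$

### 2.2 Optimal Sample Complexity

Define

$$
N(w,\delta):=\inf_{0<\tau\le1}\ \frac{k}{H_\tau}\left(1+\frac{k}{w\tau}\right). \tag{2}
$$

**Theorem 1.** *There is a universal constant $C_0$ such that, under Assumption 1,*

$$
n^\star(w,\delta)\asymp N(w,\delta)\qquad\text{whenever}\qquad w\ge C_0\big(k+\ln^2(2/H)\big).
$$

Theorem 1 combines Theorems 2 and 3 below. All proofs are in Appendix A.

The formula describes a test that ignores evidence weaker than $\tau$. Such a test needs $k/H_\tau$ samples if it can follow the log-likelihood ratio over a range of length $k$ at resolution $\tau$. This takes $k/\tau$ states. With fewer states, the number of samples grows in proportion to the shortfall.

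Some lower limit on $w$ is unavoidable. For the coin problem with constant $w$, the sample complexity is superpolynomial in $1/\beta$ (Brody and Verbin, 2010; Steinberger, 2013).

### 2.3 Obstacles to a Tight Bound

The usual lower bound limits the growth of a divergence between $P_t$ and $Q_t$ in each step. This does not detect the memory constraint, because a test with unused states can retain almost all the information in a new sample. A useful storage function must give no credit for gains that cannot be sustained.

For the upper bound, a natural approach is to amplify the advantage recursively. A constant-factor loss at each level then compounds over the levels. To match a lower bound up to constants, the relative losses must have a bounded sum.

## 3 Storage Function and Lower Bound

Section 3.1 defines the storage function, and Section 3.2 bounds its growth.

### 3.1 Square-Root Risk

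For $S\subseteq[w]$ and $\lambda\in\mathbb R$, define

$$
\rho_{t,S}(\lambda):=e^{\lambda}\sqrt{P_t(S^c)}+e^{-\lambda}\sqrt{Q_t(S)},\qquad r_t(\lambda):=\min_S\rho_{t,S}(\lambda).
$$

Assumption 1 gives $P_t(S^c)+Q_t(S)\ge2^{-t}$, so these quantities are positive. The storage function is

$$
\Phi_t:=-\int_{-k/8}^{k/8}\ln r_t(\lambda)\,d\lambda .
$$

### 3.2 Dissipation Inequality

The first lemma says that a new decision rule cannot be much better than all old rules throughout a long interval.

**Lemma 1.** *For all $t\ge1$, $S\subseteq[w]$, $\lambda_0\in\mathbb R$, and $\tau>0$,*

$$
\min_{|\lambda-\lambda_0|\le\tau}\ \frac{r_{t-1}(\lambda)}{\rho_{t,S}(\lambda)}\le1+8H_\tau .
$$

Concavity turns this into a bound on the integrated improvement. Let $\Gamma(d):=\sup_{0<\tau\le d}\tau H_\tau$.

**Lemma 2.** *For all $t\ge1$ and $S\subseteq[w]$, and every closed interval $I$ of length at most $d\le1$,*

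$$
\int_I\ln\frac{r_{t-1}(\lambda)}{\rho_{t,S}(\lambda)}\,d\lambda\le8000\,\Gamma(d).
$$

**Theorem 2.** *Let $w\ge k$. Every $w$-state test satisfies*

$$
\Phi_t-\Phi_{t-1}\le16000\,w\,\Gamma(k/w). \tag{3}
$$

*Consequently, $n^\star(w,\delta)\gtrsim N(w,\delta)$.*

**Intuition behind Lemmas 1 and 2.** A rule at time $t$ uses the new sample to select one of the rules available at time $t-1$. The square roots penalize this mixing. Evidence weaker than $\tau$ can be absorbed by shifting $\lambda$ by at most $\tau$. An improvement that persists over a length $\tau$ must therefore be paid for by stronger evidence, and its area is at most of order $\tau H_\tau$. The memory constraint enters only through the number of rules needed to attain $r_t$.

## 4 Moving-Mesh Counter and Upper Bound

Section 4.1 constructs a counter, Section 4.2 shows that it has constant advantage, and Section 4.3 reduces its error to $\delta$.

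### 4.1 Construction

Fix $\tau\in(0,1]$ with $H_\tau>0$, and fix a number of scales $J\ge1$.

**Increments.** Let $\mu=(P+Q)/2$ and $\xi=(p-q)/(p+q)=\tanh(\ell/2)$. Define

$$
\xi_\tau:=\xi\,\mathbf 1\{|\ell|\ge\tau\},\qquad s:=\xi_\tau-\mathbb E_\mu\xi_\tau,\qquad D:=\mathbb E_\mu\xi_\tau^2\in[H_\tau/2,\,H_\tau].
$$

We have $dP=(1+\xi)\,d\mu$, $dQ=(1-\xi)\,d\mu$, and $\mathbb E_\mu\xi=0$. Moreover, $|\xi_\tau|\ge\tau/3$ wherever $\xi_\tau\ne0$. It follows that

$$
|s|\le2,\qquad \mathbb E_Ps=D=-\mathbb E_Qs,\qquad \mathbb E_Ps^2\le2D,\qquad \mathbb E_P|s|\le12D/\tau. \tag{4}
$$

**Parameters.** The following numbers are all integer powers of two:

- $n$ is the smallest with $n\ge2^J/D$;
- $K$ is the smallest with $K\ge24J$;
- $h$ is the largest with $h\le\min\{\tau/4,\ 2^{-J}/K\}$;
- $T_0=n$, and for $1\le j\le J$, $T_j$ is the largest with $T_j\le\max\{1,\ n/(J8^j)\}$.

For $1\le j\le J$, the number $T_j$ divides $T_{j-1}$, and

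$$
(T_j-1)\,8^j\le n/J,\qquad T_j\,8^j\ge n/(2J). \tag{5}
$$

Divide $\{1,\dots,n\}$ into consecutive blocks of length $T_j$, called *level-$j$ periods*. These partitions are nested.

**Windows.** For each $j\ge1$ and each level-$j$ period, draw an independent $\mathrm{Binomial}(3,1/2)$ variable. Write $b_j(t)$ for the variable of the period containing $t$. Set $z_0(t)=0$ and

$$
z_j(t)=z_{j-1}(t)+2^{-j}b_j(t),\qquad I_j(t)=z_j(t)+2^{-j}[0,3],\qquad I_j^+(t)=z_j(t)+2^{-j}[-2,5].
$$

The intervals are defined for $0\le j\le J$. They satisfy $I_j(t)\subseteq I_{j-1}(t)$ and $I_j^+(t)\subseteq I_{j-1}^+(t)$.

**Mesh.** The values available to the counter at time $t$ form the set $G(t)=\bigcup_{j=0}^JG_j(t)$, where

$$
G_j(t)=I_j^+(t)\cap\tfrac{2^{-j}}{K}\mathbb Z\quad(j<J),\qquad G_J(t)=I_J^+(t)\cap h\mathbb Z .
$$

Each $G_j(t)$ contains the endpoints of $I_j^+(t)$, and $G(t)\subseteq h\mathbb Z\cap[-2,5]$. For $y\in[-2,5]$, let $y_-\le y\le y_+$ be the nearest points of $G(t)$ on the two sides of $y$. Let $\mathsf R_t(y)$ be a random element of $\{y_-,y_+\}$ with mean $y$. Its variance is $(y-y_-)(y_+-y)$.

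**Update.** Let $B$ be the quadratic B-spline, which vanishes outside $[0,3]$ and is given by

$$
B(y)=\begin{cases}y^2/2,&0\le y\le1,\\ 3/4-(y-3/2)^2,&1\le y\le2,\\ (3-y)^2/2,&2\le y\le3.\end{cases}
$$

It satisfies $0\le B\le3/4$ and $|B'|\le1$, and $B'$ is $2$-Lipschitz. We use the two standard identities (de Boor, 1978)

$$
\sum_{i\in\mathbb Z}B(y-i)=1,\qquad \frac18\sum_{b=0}^3\binom3bB(2y-b)=\frac12B(y). \tag{6}
$$

The counter starts at $Y_0=3/2$. At time $t$, it draws $\eta_t\in\{0,1\}$ with mean $a_t:=B\big(2^J(Y_{t-1}-z_J(t))\big)$ and sets

$$
Y_t=\mathsf R_t\big(Y_{t-1}+\eta_t\,s(X_t)\big). \tag{7}
$$

The step is *active* if $\eta_t=1$. In that case $Y_{t-1}\in I_J(t)\subseteq[0,3]$, so the argument in (7) always lies in $[-2,5]$. After step $n$, the counter outputs $1$ with probability $(Y_n+2)/7$ and $0$ otherwise.

The windows belong to the seed and do not depend on the data. For a fixed seed, the memory holds only an element of $G(t)$.

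### 4.2 Certificate for the Counter

In this subsection, expectations are under $P$ and include the seed. Define the total drift and the total quadratic variation by

$$
A:=\mathbb EY_n-\tfrac32=D\sum_{t=1}^n\mathbb Ea_t,\qquad V:=\sum_{t=1}^n\mathbb E(Y_t-Y_{t-1})^2 .
$$

The counter becomes correlated with the windows. The next lemma bounds the effect of this correlation, with constants that do not depend on $J$.

**Lemma 3.** *Let $1\le j\le J$ and $\sigma\in\mathbb R$, and let $\nu$ divide $T_j$. Put $\mathcal T=\{t\in[n]:t\equiv1\pmod\nu\}$. Then*

$$
\left|\frac{2^j\nu}{n}\sum_{t\in\mathcal T}\mathbb E\,B\big(2^j(Y_{t-1}-\sigma-z_j(t))\big)-B(3/2-\sigma)\right|\le2A+2V .
$$

We use Lemma 3 in both directions. As an upper bound, it limits how often a moving window forces the counter to be rounded.

**Lemma 4.** $V\le7A+1/40$.

As a lower bound, it shows that the counter is active often enough.

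**Proposition 1.** *For a universal constant $C_1$, the counter uses at most $C_1(J^2+2^{-J}/\tau)$ states and at most $2^{J+2}/H_\tau$ samples. It outputs $1$ with probability at least $1/2+1/170$ under $P$ and at most $1/2$ under $Q$.*

**Intuition behind Proposition 1.** During a level-$j$ period, a counter inside the level-$j$ window accumulates variance of order $4^{-j}/J$. This is a $1/J$ fraction of the squared window length, so the counter's movement changes its activity by a relative amount of order $1/J$. When the window moves, rounding adds variance $4^{-j}/K^2$. With $K\asymp J$, this is a $1/J$ fraction of the useful variance. Both losses therefore have a bounded sum over the $J$ levels.

### 4.3 Error Reduction

We repeat the counter $O(k)$ times and count its outputs. When memory is short, different values of this outer count are served in different time slots.

**Theorem 3.** *If $w\ge C_0(k+\ln^2(2/H))$ for a sufficiently large universal constant $C_0$, then $n^\star(w,\delta)\lesssim N(w,\delta)$.*

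## 5 Examples

The formulas in this section assume that $w$ is in the range of Theorem 1.

**Coins.** Let $P=\mathrm{Ber}(1/2+\beta)$ and $Q=\mathrm{Ber}(1/2-\beta)$ with $\beta\le1/5$. Then $|\ell|$ is a constant of order $\beta$ and $H\asymp\beta^2$, so

$$
n^\star(w,\delta)\asymp\frac{k}{\beta^2}+\frac{k^2}{w\beta^3}. \tag{8}
$$

**Corollary 1.** *Let $\beta=n^{-a}$ with $a$ fixed and $n\to\infty$. If $1/3<a<1/2$, the least width that solves the coin problem from $n$ flips with error $1/4$ is $\Theta(n^{3a-1})$. If $a=1/3$, width $O(\log^2n)$ suffices.*

Taking $\tau=\sqrt H$ and using (1) gives $n^\star\lesssim k/H+k^2/(wH^{3/2})$ for every pair. Thus coins are, up to constants, the hardest pairs at a given Hellinger distance.

**Rare events.** Let $P=\mathrm{Ber}((1+\varepsilon)\pi)$ and $Q=\mathrm{Ber}(\pi)$ with $\pi\le1/4$ and $\varepsilon\le1$. Then

$$
n^\star(w,\delta)\asymp\frac{k}{\pi\varepsilon^2}\left(1+\frac{k}{w\varepsilon}\right).
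$$

The factor lost to memory does not depend on how rare the event is.

**Two sources of evidence.** Suppose that each sample is a labeled flip of one of two coins, both biased toward the true hypothesis. With probability $\beta^2$ the coin has bias $\beta^{1/4}$, and otherwise it has bias $\beta$. For small $\beta$ and $\delta=1/4$, formula (2) gives four regimes.

| Number of states | Order of $n^\star$ |
|---|---|
| $w\le\beta^{-1/4}$ | $\beta^{-11/4}/w$ |
| $\beta^{-1/4}\le w\le\beta^{-1/2}$ | $\beta^{-5/2}$ |
| $\beta^{-1/2}\le w\le\beta^{-1}$ | $\beta^{-3}/w$ |
| $w\ge\beta^{-1}$ | $\beta^{-2}$ |

In the first two regimes, it is optimal up to constants to ignore the weak coin, although that coin accounts for almost all of $H$. In the second regime, a polynomial increase in memory saves only a constant factor in samples.

## 6 Conclusion

The sample complexity of testing two distributions with $w$ memory states is governed by the truncated Hellinger distances $H_\tau$. A storage function limits the progress of every update rule, and a counter on a moving mesh attains this limit up to a universal constant.

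The result uses time-varying updates and requires $w\gtrsim\ln(1/\delta)+\ln^2(2/H)$. We do not determine the sample complexity below this range. In particular, it remains open whether width $O(\log n)$ suffices for the coin problem at bias exactly $n^{-1/3}$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We first construct a nearby pair with bounded likelihood ratio. On $\{|\ell|<\tau\}$, let $\hat p=p$ and $\hat q=q$. Elsewhere, let $\hat p=\hat q=\min(p,q)$. By Assumption 1, the integrals $Z_P=\int\hat p$ and $Z_Q=\int\hat q$ are at least $1/2$. Set $\tilde p=\hat p/Z_P$ and $\tilde q=\hat q/Z_Q$.

The two densities have the same support. On it, $\hat p/\hat q\in[e^{-\tau},e^\tau]$, so $Z_P/Z_Q$ lies in the same interval. Hence $\zeta:=\frac12\ln(\tilde p/\tilde q)$ satisfies $|\zeta|\le\tau$. Moreover,

$$
\int\frac{\tilde p^2}{p}=1+\frac{\mathrm{Var}_P(\hat p/p)}{Z_P^2}\le1+4\int_{\{\ell\ge\tau\}}\frac{(p-q)^2}{p}\le1+16H_\tau. \tag{9}
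$$

The last step uses $(\sqrt p+\sqrt q)^2\le4p$ when $q\le p$. The same bound holds for $\int\tilde q^2/q$.

For $x\in\mathcal X$, let $S_x=\{m:f_t(m,x)\in S\}$, and put $\alpha(x)=P_{t-1}(S_x^c)$ and $\alpha'(x)=Q_{t-1}(S_x)$. Since $X_t$ is independent of $M_{t-1}$ under each hypothesis,

$$
P_t(S^c)=\int p\,\alpha,\qquad Q_t(S)=\int q\,\alpha'.
$$

Let $\gamma$ be the minimum in the lemma. For every $x$ in the support of $\tilde p$,

$$
\gamma\,\rho_{t,S}(\lambda_0+\zeta(x))\le r_{t-1}(\lambda_0+\zeta(x))\le e^{\lambda_0+\zeta(x)}\sqrt{\alpha(x)}+e^{-\lambda_0-\zeta(x)}\sqrt{\alpha'(x)} .
$$

Multiply by $\sqrt{\tilde p\tilde q}$ and integrate. Because $e^{\zeta}\sqrt{\tilde p\tilde q}=\tilde p$ and $e^{-\zeta}\sqrt{\tilde p\tilde q}=\tilde q$, we obtain

$$
\gamma\,\rho_{t,S}(\lambda_0)\le e^{\lambda_0}\int\tilde p\sqrt\alpha+e^{-\lambda_0}\int\tilde q\sqrt{\alpha'}\le\sqrt{1+16H_\tau}\ \rho_{t,S}(\lambda_0).
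$$

The second inequality is Cauchy–Schwarz together with (9). Thus $\gamma\le1+8H_\tau$. ∎

### A.2 Proof of Lemma 2

Write $\rho=\rho_{t,S}$ and $y=e^{2\lambda}$. The function $e^\lambda\rho(\lambda)$ is affine in $y$ with nonnegative coefficients. The function $e^\lambda r_{t-1}(\lambda)$ is a minimum of affine functions of $y$. Therefore

$$
g(y):=e^\lambda\big(r_{t-1}(\lambda)-\rho(\lambda)\big)
$$

is concave in $y$.

The integrand is nonnegative exactly where $g\ge0$. If this subset of $I$ is empty or a single point, there is nothing to prove. Otherwise it is an interval $I'$, whose length we write as $6\tau\le d$. Lemma 1, applied to the middle third of $I'$, gives a point $\lambda_1$ in that third with

$$
g(e^{2\lambda_1})\le8H_\tau\,e^{\lambda_1}\rho(\lambda_1).
$$

Since $|I'|\le1$, the derivative $dy/d\lambda$ varies by a factor of at most $e^2$ on $I'$. In the coordinate $y$, the distance from $e^{2\lambda_1}$ to either endpoint is therefore at least a fraction $1/(3e^2)$ of the length of the interval. As $g$ is concave and nonnegative there, it satisfies $g\le3e^2g(e^{2\lambda_1})$ throughout the interval.

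The function $e^\lambda\rho(\lambda)$ also varies by a factor of at most $e^2$ on $I'$. Hence, on $I'$,

$$
\ln\frac{r_{t-1}(\lambda)}{\rho(\lambda)}\le\frac{g(e^{2\lambda})}{e^\lambda\rho(\lambda)}\le24e^4H_\tau .
$$

The integral over $I$ is thus at most $144e^4\,\tau H_\tau\le8000\,\Gamma(d)$. ∎

### A.3 Proof of Theorem 2

Order the states by decreasing likelihood ratio $P_t(m)/Q_t(m)$, and consider the $w+1$ initial segments of this order. By the Neyman–Pearson lemma, the error pair $(P_t(S^c),Q_t(S))$ of any set $S$ is coordinatewise at least some convex combination of the error pairs of these segments. For fixed $\lambda$, the value $\rho_{t,S}(\lambda)$ is a concave, nondecreasing function of the error pair. Hence $r_t(\lambda)$ is attained by one of the $w+1$ segments.

It follows that $e^\lambda r_t(\lambda)$ is the minimum of $w+1$ affine functions of $e^{2\lambda}$, and so has at most $w$ breakpoints. Cut $[-k/8,k/8]$ into $w$ equal intervals, and cut again at the breakpoints. This gives at most $2w$ intervals of length at most $k/w\le1$. On each of them, $r_t=\rho_{t,S}$ for a single set $S$. Summing Lemma 2 over the intervals proves (3).

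The initial state is deterministic, so $r_0(\lambda)=e^{-|\lambda|}$ and $\Phi_0=k^2/64$. If the test has error at most $\delta\le1/4$, then

$$
r_n(\lambda)\le e^{|\lambda|}\sqrt{2\delta}\le e^{|\lambda|-k/4}.
$$

Thus $\Phi_n\ge k^2/16-k^2/64$, and $\Phi_n-\Phi_0\ge k^2/32$. Summing (3) over $t$ gives

$$
n\gtrsim\frac{k^2}{w\,\Gamma(k/w)}=\inf_{0<\tau\le k/w}\frac{k}{H_\tau}\cdot\frac{k}{w\tau}\ge\frac12N(w,\delta).
$$

The last step holds because $k/(w\tau)\ge1$ and $\tau\le1$ on this range. ∎

### A.4 Proof of Lemma 3

Define

$$
\varphi_t(y)=\frac{2^j\nu}{n}\,B\big(2^j(y-\sigma-z_j(t))\big)\,\mathbf 1\{t\in\mathcal T\}.
$$

Let $\mathcal W_t$ be the $\sigma$-field generated by the windows up to time $t$, with $\mathcal W_0$ trivial. Put

$$
F_t(y)=\sum_{u=t+1}^n\mathbb E[\varphi_u(y)\mid\mathcal W_t].
$$

Then $F_n=0$. Applying the second identity in (6) $j$ times gives $F_0(y)=B(y-\sigma)$.

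*Smoothness of $F_t$.* Let $1\le t<u$ with $u\in\mathcal T$. Let $i\le j$ be the largest level at which $t$ and $u$ belong to the same period. Then $z_i(u)=z_i(t)$, and $b_{i+1}(u),\dots,b_j(u)$ are independent of $\mathcal W_t$. By (6),

$$
\mathbb E[\varphi_u(y)\mid\mathcal W_t]=\frac{2^i\nu}{n}\,B\big(2^i(y-\sigma-z_i(t))\big).
$$

The level-$i$ period containing $t$ has $T_i/\nu$ elements of $\mathcal T$, and the first of them is at most $t$. A given $i$ therefore occurs for at most $(T_i-1)/\nu$ values of $u$. Using $T_0=n$ and (5), we get

$$
|F_t'|\le1+\sum_{i=1}^j\frac{(T_i-1)4^i}{n}\le2,\qquad
\mathrm{Lip}(F_t')\le2\left(1+\sum_{i=1}^j\frac{(T_i-1)8^i}{n}\right)\le4. \tag{10}
$$

*Telescoping.* Given $\mathcal W_{t-1}$, the counter $Y_{t-1}$ is independent of all later window draws. Hence

$$
\mathbb EF_{t-1}(Y_{t-1})=\mathbb E\varphi_t(Y_{t-1})+\mathbb EF_t(Y_{t-1}). \tag{11}
$$

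Given $\mathcal W_t$ and $Y_{t-1}$, the increment $Y_t-Y_{t-1}$ has mean $Da_t$, because rounding is unbiased. Taylor's formula and (10) give

$$
\big|\mathbb EF_t(Y_t)-\mathbb EF_t(Y_{t-1})\big|\le2D\,\mathbb Ea_t+2\,\mathbb E(Y_t-Y_{t-1})^2. \tag{12}
$$

Summing (11) over $t$ and applying (12) yields

$$
\Big|\sum_{t=1}^n\mathbb E\varphi_t(Y_{t-1})-F_0(3/2)\Big|\le2A+2V. \qquad\blacksquare
$$

### A.5 Proof of Lemma 4

*Active steps.* If $\eta_t=1$, then $Y_{t-1}\in I_J(t)\cap h\mathbb Z\subseteq G(t)$. Write $s=s(X_t)$. There are two cases.

- If $|s|\le2^{1-J}$, then $Y_{t-1}+s\in I_J^+(t)$, where the mesh has spacing $h$. The distance from $Y_{t-1}+s$ to the mesh is at most $|s|$, so the rounding variance is at most $h|s|$.
- Otherwise, $2^{-j}<|s|\le2^{1-j}$ for some $0\le j<J$. Since $Y_{t-1}\in I_j(t)$, we have $Y_{t-1}+s\in I_j^+(t)$. The spacing there is less than $|s|$, so the rounding variance is at most $s^2/4$.

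By (4) and $h\le\tau/4$, the conditional second moment of an active increment is at most $\frac54\cdot2D+3D\le6D$. Active steps thus contribute at most $6A$ to $V$.

*Inactive steps.* An inactive step moves the counter only if $Y_{t-1}\notin G(t)$. This does not happen at $t=1$. Suppose that it happens at some $t\ge2$, and let $j\ge1$ be the smallest level at which a new period starts at time $t$.

The set $G_{<j}:=\bigcup_{i<j}G_i$ is the same at times $t-1$ and $t$, so $Y_{t-1}\notin G_{<j}$. Since $Y_{t-1}\in G(t-1)$, it follows that

$$
Y_{t-1}\in I_j^+(t-1)\subseteq I_{j-1}^+(t).
$$

The mesh on the latter interval has spacing at most $2^{1-j}/K$. The rounding variance is therefore at most $4^{-j}/K^2$.

Let $t'=t-T_j$ be the first time of the level-$j$ period that has just ended. We claim that

$$
Y_{t'-1}\in I_j^+(t'). \tag{13}
$$

Throughout that period, $G_{<j}$ and $I_j^+$ are constant, and the mesh is contained in $G_{<j}\cup I_j^+$. The endpoints of $I_j^+$ are multiples of $2^{-j}$ and lie in $I_{j-1}^+$. Since $K$ is even, they belong to $G_{j-1}$.

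If (13) failed, step $t'$ would be inactive. It would round the counter to a mesh point outside the interior of $I_j^+$, and hence to a point of $G_{<j}$. The counter would then be neither active nor moved by rounding for the rest of the period. This contradicts $Y_{t-1}\notin G_{<j}$ and proves (13).

Let $\mathcal T_j$ be the set of first times of level-$j$ periods. The contribution of inactive steps to $V$ is at most

$$
\sum_{j=1}^J\frac{4^{-j}}{K^2}\sum_{t'\in\mathcal T_j}\Pr\big(Y_{t'-1}\in I_j^+(t')\big). \tag{14}
$$

The first identity in (6) gives $\mathbf 1_{[-2,5]}(y)\le\sum_{i=-4}^4B(y-i)$. Apply Lemma 3 with $\nu=T_j$ and the nine shifts $\sigma=i2^{-j}$. By (5), the inner sum in (14) is at most

$$
\frac{9n}{2^jT_j}\left(\tfrac34+2A+2V\right)\le18J\,4^j\left(\tfrac34+2A+2V\right).
$$

Since $18J^2/K^2\le1/32$, the two kinds of steps together give

$$
V\le6A+\tfrac1{32}\left(\tfrac34+2A+2V\right).
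$$

The quantity $V$ is finite, and rearranging gives $V\le7A+1/40$. ∎

### A.6 Proof of Proposition 1

The mesh has at most $J(7K+1)+7\cdot2^{-J}/h+1$ points. Since $K<48J$ and $2^{-J}/h\le\max\{K,\ 8\cdot2^{-J}/\tau\}$, the bound on the number of states follows. The length satisfies $n<2^{J+1}/D\le2^{J+2}/H_\tau$.

Apply Lemma 3 with $j=J$, $\nu=1$, and $\sigma=0$. Using $D\ge2^J/n$ and then Lemma 4,

$$
A\ge\frac{2^J}{n}\sum_{t=1}^n\mathbb Ea_t\ge\frac34-2A-2V\ge\frac7{10}-16A .
$$

Thus $A\ge7/170$. Under $P$, the output is $1$ with probability $1/2+A/7\ge1/2+1/170$. Under $Q$, every increment has nonpositive conditional mean. Hence $\mathbb E_QY_n\le3/2$, and the output is $1$ with probability at most $1/2$. ∎

### A.7 Proof of Theorem 3

*Repetition.* Suppose that the counter of Proposition 1 has $v\le w/2$ states and length $n_0$. Run it $m=\lceil340^2k\rceil$ times with independent seeds, and declare $P$ if at least $m(1/2+1/340)$ outputs equal $1$. By Hoeffding's inequality, the error is at most $2e^{-2k}\le\delta$.

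To implement this in $w$ states, put $g=\lfloor w/(2v)\rfloor\ge w/(4v)$. Divide the possible counts $\{0,\dots,m\}$ into $\lceil(m+1)/g\rceil$ groups of size at most $g$. Each of the $m$ rounds has one slot of $n_0$ samples for each group. The test stores the count and a flag, and clears the flag between rounds.

During a slot, the test runs the counter if its count belongs to that slot's group and the flag is clear. It then adds the output to the count and sets the flag. Otherwise, it ignores the slot. Exactly one run takes place in each round, on fresh samples, so the outputs are i.i.d. under each hypothesis.

This uses at most $2(m+1)+gv$ states, which is at most $w$ when $C_0$ is large. After fixing the seed, we obtain

$$
n^\star(w,\delta)\le m\left\lceil\frac{m+1}{g}\right\rceil n_0\lesssim k\left(1+\frac{kv}{w}\right)n_0 . \tag{15}
$$

*Choice of parameters.* By (1), replacing any $\tau<\sqrt H$ with $\sqrt H$ increases the objective in (2) by a factor of at most two. It is therefore enough to treat $\tau\in[\sqrt H,1]$ with $H_\tau>0$.

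Let $J\ge1$ be the smallest integer with $C_12^{-J}/\tau\le w/4$. For large $C_0$ we have $w\ge4C_1$, so $J\le1+\log_2(1/\tau)\le\log_2(2/H)$. The hypothesis on $w$ then gives $C_1J^2\le w/4$. Hence $v\le w/2$, and (15) applies.

If $J=1$, then $v\lesssim1/\tau$ and $n_0\lesssim1/H_\tau$. In this case (15) gives

$$
n^\star(w,\delta)\lesssim\frac{k}{H_\tau}\left(1+\frac{k}{w\tau}\right).
$$

If $J\ge2$, minimality gives $2^J<8C_1/(w\tau)$, so $n_0\lesssim1/(w\tau H_\tau)$. Since $v\le w$ and $k\ge1$, (15) gives $n^\star(w,\delta)\lesssim k^2/(w\tau H_\tau)$.

Taking the infimum over $\tau$ completes the proof. ∎

### A.8 Proof of Corollary 1

Take $\delta=1/4$. A successful test has $w\ge2\ge k$, so Theorem 2 gives $w\gtrsim1/(n\beta^3)=n^{3a-1}$.

Conversely, let $w=\lceil C(n^{3a-1}+\ln^2n)\rceil$ for a large constant $C$. Theorem 3 applies and gives a test of length $O\big(n^{2a}+n^{3a}/w\big)$. Since $a<1/2$, this is at most $n$ when $C$ and $n$ are large. ∎

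## Appendix B: Relation to Earlier Techniques

### B.1 The Coin Problem

The exponent $3$ in (8) is the one identified by Braverman, Garg, and Zamir (2021). A similar cubic law for spreading mass by local moves appears in Paterson et al. (2009). Combining the construction of Braverman, Garg, and Zamir with an ordinary counter gives a tradeoff of the form (8) at constant error, with an additional factor $\beta^{-\varepsilon}$ for any fixed $\varepsilon>0$. For coins, Theorem 3 removes this factor, which is what gives the width up to constants and covers $a=1/3$.

The device of serving different values of a count at different times, used in Appendix A.7, follows their way of avoiding a recursion stack. The moving mesh differs in that it keeps one unbiased counter across all scales and does not reduce it to a decision at each level.

### B.2 Clipped Likelihood Ratios and Potential Functions

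Replacing $(P,Q)$ by a nearby pair with bounded likelihood ratio goes back to Huber (1965), and it underlies the private tests of Canonne et al. (2019). In those settings, the constraint limits the use of strong evidence. In Lemma 1 the roles are reversed: the bounded part is absorbed by a shift of $\lambda$, and only the remainder $H_\tau$ produces progress.

Lyapunov functions on the laws of finite-alphabet messages were used by Jain et al. (2019) for reconstruction on trees. The storage function here is of the same general kind, but it counts the decision rules available at one time rather than the information lost in one quantization.
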